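\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\err}{\operatorname{err}}

\title{The Price of Regularization in\\ Distributionally Robust Classification with IPMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The worst-case loss over an Integral Probability Metric (IPM) ball is at most the nominal loss plus a gauge penalty \citep{husain}. We determine how much is lost when a classifier is trained on this upper bound. We minimize the robust error and the penalized error over all classifiers, and ask how far the radius in the penalty must shrink before the second matches the first. For two classes and every IPM that separates distributions, the worst-case factor is \emph{exactly} the norm of the map $h\mapsto\max(h,0)$ with respect to the gauge. For Hilbertian gauges this holds for any number of classes. In particular, regularization loses nothing for the Fisher and Sobolev IPMs. For the Maximum Mean Discrepancy (MMD) the loss is exponential, and we find its order. On spheres of unrestricted dimension, robust training at radius $\epsilon$ is matched by regularization only at radius $\epsilon'$ with $\log(1/\epsilon')\asymp\epsilon^{-1/2}$ for the Laplace, Mat\'ern and inverse multiquadric kernels, and $\log(1/\epsilon')\asymp\epsilon^{-1/2}\log(1/\epsilon)$ for the Gaussian kernel. The lower bound applies to every data-independent penalty. In our example robust training is almost perfect, while regularized training returns a classifier that is barely better than chance.
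\end{abstract}

\section{Introduction}
Distributionally Robust Optimization (DRO) protects a model by minimizing its largest expected loss over a ball of distributions around the data. It also supplies a common justification for regularization, since a penalized loss often bounds the robust loss from above. \citet{husain} developed this argument for the IPM generated by an arbitrary function class $\F$. He expressed the worst-case increase in a loss $h$ as an infimal convolution $\Lambda_{\F,\epsilon}(h)$, which depends on the data, and bounded it by a penalty $\epsilon\Theta(h)$, which does not. Lipschitz, variance, gradient and kernel norm penalties are all instances of $\Theta$.

How far can this bound be improved? For a fixed loss the answer is uninformative. If $h$ is maximized on the support of the data, then $\Lambda_{\F,\epsilon}(h)=0$ however large $\Theta(h)$ is. A learner, however, chooses $h$, and the bound only needs to be accurate at some good model. We therefore compare the two objectives \emph{after training}. Let $R(\epsilon)$ be the least robust error of any classifier and $L(\epsilon)\ge R(\epsilon)$ the least penalized error. The price of regularization $\Gamma_K(\F)$ is the least factor $C\geq 1$ for which $L(\epsilon/C)\le R(\epsilon)$ in every problem with $K$ classes. We prove that
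\begin{align}\label{eq:intro}
\boxed{\Gamma_2(\F)=\inf\big\{C\ge1:\ \Theta(\max(h,0))\le C\,\Theta(h)\text{ for all }h\big\}}
\end{align}
The left side ranges over all data distributions, radii and classifiers. The right side is the cost of applying one ReLU.

Of the six IPMs tabulated by \citet{husain}, five have price one. The exception is the MMD, whose price is infinite for standard kernels. We then ask which radius regularization \emph{can} afford, and find that it is exponentially small.

We prove three theorems, the first for general IPMs (Section 3) and the other two for the MMD (Section 4):\\
\noindent $\triangleright$ (Theorem \ref{thm:price}) The identity (\ref{eq:intro}). It holds for any number of classes when the gauge is Hilbertian, and up to a factor two otherwise. For two classes it gives a necessary and sufficient condition for regularized and robust training to have the same value.\\
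\noindent $\triangleright$ (Theorem \ref{thm:example}) A balanced problem with robust error near $0$ at MMD radius $\epsilon$, on which no data-independent penalty certifies an error much below $1/2$, even at radius $e^{-c/\sqrt\epsilon}$. The regularized classifier itself is also inaccurate.\\
\noindent $\triangleright$ (Theorem \ref{thm:rate}) A matching bound, valid in every dimension, which shows that this example is the worst possible up to the constant in the exponent.

\section{Preliminaries}
\subsection{Notation}
Throughout, $\Omega$ is a compact metric space, $C(\Omega)$ carries the uniform norm, and $\Prob(\Omega)$ is the set of Borel probability measures. We write $Ph=\int h\,dP$, $h_+=\max(h,0)$ and $\operatorname{osc}(h)=\max h-\min h$. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

The class $\F\subseteq C(\Omega)$ is nonempty and satisfies $\F=-\F$. Its IPM is $d_\F(Q,P)=\sup_{h\in\F}(Qh-Ph)$, with balls $B_\epsilon(P)=\{Q\in\Prob(\Omega):d_\F(Q,P)\le\epsilon\}$. We call $\F$ \emph{separating} if $d_\F(Q,P)=0$ implies $Q=P$. With $\mathcal G$ the closed convex hull of $\F$, put
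\[
\Theta(h)=\inf\{\lambda>0:\ h-b\in\lambda\mathcal G\text{ for some }b\in\mathbb R\},\qquad \D=\{h\in C(\Omega):\Theta(h)<\infty\}.
\]
This is the penalty in Corollary 1 of \citet{husain}, which states that $Qh\le Ph+\epsilon\Theta(h)$ for all $Q\in B_\epsilon(P)$. It is a seminorm on $\D$ that vanishes on constants. We call it \emph{Hilbertian} if it satisfies the parallelogram law.

\subsection{Background and Related Work}
The tightness of penalty bounds has mostly been studied for a fixed loss. \citet[Theorem 2]{husain} characterizes the losses for which the bound is an equality, and \citet{cranko} control its slack for Wasserstein balls through the non-convexity of the loss.

The closest results after training concern particular balls. \citet{huber} showed that a clipped likelihood ratio gives a minimax test for Total Variation balls. \citet{knn} relate the minimax problem studied here, with Wasserstein balls, to Lipschitz-regularized classification, and \citet{newsvendor} solve a Wasserstein robust newsvendor problem over all policies by Lipschitz regularization and extension. We do not claim the Wasserstein or Total Variation cases of Theorem \ref{thm:price} as new. Our contribution is the formula for general IPMs, and especially its lower bound. Quadratic energies that decrease under truncation are the subject of the theory of Dirichlet forms \citep{bd}.

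For the MMD, the norm bound is due to \citet{staib}, and the exact dual in terms of majorants is due to \citet{kdro}. \citet{sunzou} apply this dual to minimax testing between two MMD balls. Recent guarantees for MMD DRO are still stated through the kernel norm of the loss \citep{dellaporta}. We know of no earlier quantitative comparison between the optimal robust and regularized errors for the MMD.

The mechanism behind our separation is that rational functions approximate steps better than polynomials do \citep{newman}. Polynomial approximation gives exponential upper bounds for learning halfspaces with kernels \citep{sss}, and averaging over spheres gives lower bounds \citep{dls}. We use both ideas. Luring a convex learner onto a poor direction is in the spirit of \citet{long}.

\section{The Price of Regularization}
A \emph{problem} with $K\ge2$ classes consists of priors $p_1,\dots,p_K\ge0$ summing to one and distributions $P_1,\dots,P_K\in\Prob(\Omega)$. A \emph{classifier} is a Borel map $f=(f_1,\dots,f_K)$ from $\Omega$ to the probability simplex, and its error is $\err(f)=\sum_yp_y(1-P_yf_y)$. As in Corollary 2 of \citet{husain}, each class has its own ball.
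\begin{definition}
For $u\in\D^K$ let $V_\epsilon(u)=\sum_yp_y\big(1-P_yu_y+\epsilon\Theta(u_y)\big)$. The robust and regularized errors are the following infima over classifiers:
\[
R(\epsilon)=\inf_f\sum_yp_y\sup_{Q\in B_\epsilon(P_y)}(1-Qf_y),\qquad L(\epsilon)=\inf_{f\in\D^K}V_\epsilon(f).
\]
The price $\Gamma_K(\F)$ is the infimum of all $C\ge1$ such that $L(\epsilon/C)\le R(\epsilon)$ for every problem with $K$ classes and every $\epsilon>0$. The ReLU norm $\rho(\F)$ is the right side of (\ref{eq:intro}). In both cases $\inf\emptyset=\infty$.
\end{definition}
Call $u\in\D^K$ \emph{admissible} if $\sum_y(u_y)_+\le1$. The next lemma is the duality of \citet{husain} and \citet{kdro} applied to each class. We include its proof because classifiers may be discontinuous.
\begin{lemma}\label{lem:dual}
$R(\epsilon)=\inf\{V_\epsilon(u):u\text{ admissible}\}$.
\end{lemma}
The two kinds of training thus minimize the same functional, but robust training may use functions that go negative. The first theorem measures what this freedom is worth.
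\begin{theorem}\label{thm:price}
Let $\F$ be separating. Then $\rho(\F)\le\Gamma_K(\F)\le2\rho(\F)$ for every $K\geq2$. If $K=2$ or $\Theta$ is Hilbertian, then
\[
\Gamma_K(\F)=\rho(\F).
\]
Moreover, $L=R$ on all two-class problems with equal priors if and only if $\rho(\F)=1$.
\end{theorem}
\begin{proof}[Proof sketch] (All proofs are given in full in the Appendix.) For the upper bound we take positive parts of an admissible $u$ and distribute the unassigned probability. For the lower bound, a minimax argument over the data shows that a function of controlled penalty can be inserted, approximately, between $h_+$ and any majorant of it. We apply this to the cheapest majorant close to $h_+$.
\end{proof}

\begin{table}[t]
\centering
\caption{The price of regularization for the six IPMs in \citet{husain}.}
\medskip
\begin{tabular}{lll}
\toprule
IPM & $\Theta(h)$ & Price\\
\midrule
Wasserstein & $\operatorname{Lip}(h)$ & $\Gamma_2=1$\\
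Total Variation & $\operatorname{osc}(h)/2$ & $\Gamma_2=1$\\
Dudley & $\operatorname{osc}(h)/2+\operatorname{Lip}(h)$ & $\Gamma_2=1$\\
$\mu$-Fisher & $\operatorname{Var}_\mu(h)^{1/2}$ & $\Gamma_K=1$ for all $K$\\
$\mu$-Sobolev & closure of $(\mu\|\nabla h\|^2)^{1/2}$ & $\Gamma_K=1$ for all $K$\\
Mat\'ern-$\nu$ MMD on $[0,1]^d$ & $\inf_b\|h-b\|_{\mathrm{RKHS}}$ & $\Gamma_K<\infty$ iff $\nu+d/2<3/2$\\
\bottomrule
\end{tabular}
\label{tab:price}
\end{table}

We now evaluate $\rho$ in examples, summarized in Table \ref{tab:price}.
\begin{enumerate}
\item[(a)] \textbf{(Wasserstein, Total Variation, Dudley, Fisher)} Since $|h_+(x)-h_+(x')|\le|h(x)-h(x')|$, the ReLU does not increase the Lipschitz constant, the oscillation or the variance. Hence $\rho=1$. The Fisher gauge is Hilbertian.
\item[(b)] \textbf{(Sobolev)} Let $\F=\{h\in C^1([0,1]^d):\mu\|\nabla h\|^2\le1\}$. If $h_n\in\F$ converge uniformly to $h$, then $\frac12\big(h_n+(h_n^2+1/n)^{1/2}\big)\in\F$ converge uniformly to $h_+$. Hence $\rho=1$. The inequality $\Theta(u+v)^2+\Theta(u-v)^2\le2\Theta(u)^2+2\Theta(v)^2$ also follows by taking limits of $C^1$ functions. Applying it to $u+v$ and $u-v$ gives the reverse inequality, so $\Theta$ is Hilbertian.
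\item[(c)] \textbf{(Deep discriminators)} Let $\F$ be generated from the coordinates on $[0,1]^d$ by negation, convex combination, addition of constants and the ReLU. These are networks of any depth with incoming weights of $\ell_1$-norm at most one. By construction $\rho=1$.
\item[(d)] \textbf{(Mat\'ern MMD)} The RKHS is the Sobolev space $H^s([0,1]^d)$ with $s=\nu+d/2$. For $0<s<3/2$ one has $\|h_+\|_{H^s}\le C_s\|h\|_{H^s}$ on $\mathbb R^d$ \citep{bm}, and hence on the cube by extension. It suffices to consider $h$ that change sign. Such an $h$ has a zero, so $\|h\|_{H^s}\asymp\Theta(h)$, and $\rho<\infty$. For $s\ge3/2$ the function $(x_1-\frac12)_+$ is not in $H^s$, so $\rho=\infty$.
\end{enumerate}
When $\rho=1$, clipping a score $g\in\D$ to $[-1,1]$ increases neither its hinge loss nor its penalty. Substituting $f_1=(1+g)/2$ in Theorem \ref{thm:price} gives
\[
2R(\epsilon)=\inf_{g\in\D}\ p_1P_1(1-g)_++p_2P_2(1+g)_++\epsilon\Theta(g).
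\]
So a clipped support vector machine with penalty $\Theta$ is minimax among \emph{all} classifiers. In case (b) this is a form of the Laplacian SVM of \citet{belkin}. For these IPMs, replacing $\epsilon\Theta$ by the exact penalty $\Lambda_{\F,\epsilon}$ does not improve the optimal value.

\section{An Exponential Price for the MMD}
Let $\Omega$ be the unit sphere of a Euclidean space, and let $\F$ be the unit ball of the RKHS with kernel $\kappa(\langle x,x'\rangle)$, where
\[
\kappa(t)=\sum_{j\ge0}a_jt^j,\qquad a_j>0,\qquad\sum_ja_j=1 .
\]
The same $\kappa$ is used in every dimension. The standard radial kernels, at any fixed bandwidth, have this form because $\|x-x'\|^2=2-2\langle x,x'\rangle$.
\begin{enumerate}
\item[(a)] \textbf{(Gaussian)} $\kappa(t)=e^{b(t-1)}$, so $a_j=e^{-b}b^j/j!$.
\item[(b)] \textbf{(Inverse multiquadric)} $\kappa(t)\propto(1-bt)^{-\beta}$ with $0<b<1$, so $\log(1/a_j)\asymp j$.
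\item[(c)] \textbf{(Mat\'ern and Laplace)} $\kappa(t)\propto\int_0^\infty e^{\lambda(t-1)}\lambda^{-\nu-1}e^{-b/\lambda}\,d\lambda$, so $a_j\asymp j^{-\nu-1}$.
\end{enumerate}
In this section $K=2$. One might hope to repair the MMD bound with a better penalty, so we allow an arbitrary one.
\begin{definition}
A map $\Psi$ from classifiers to $[0,\infty]$ is a \emph{valid penalty at radius $\epsilon'$} if, in every problem with equal priors, the robust error of each $f$ at radius $\epsilon'$ is at most $\err(f)+\Psi(f)$.
\end{definition}
The penalty may depend on the kernel, the dimension and the radius, but not on the data. One example is $\Psi(f)=\epsilon'\Theta(f_1)$, taken to be infinite when $f_1\notin\D$.
\begin{theorem}\label{thm:example}
For every $\kappa$ and $\eta\in(0,\frac18]$ there is $c>0$ with the following property. For all sufficiently small $\epsilon$, put
\[
J=\lfloor c/\sqrt\epsilon\rfloor,\qquad \tau=4e^{-J/16}\Big(\sum_{j>J}a_j\Big)^{1/2}.
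\]
There is a problem with equal priors on the sphere in $\mathbb R^{J+2}$ such that:
\begin{enumerate}
\item[(i)] $R(\epsilon)\le\eta$.
\item[(ii)] If $\Psi$ is valid at a radius $\epsilon'\ge\tau$, then $\err(f)+\Psi(f)\ge\frac12-2\eta$ for every classifier $f$.
\item[(iii)] If $\tau\le\epsilon'\le c$, every classifier that minimizes $V_{\epsilon'}$ has error at least $\frac12-3\eta$, and so does its rounding to the likelier label. This remains true if each $P_y$ is replaced in $V_{\epsilon'}$ by any $\hat P_y\in B_{\epsilon'/2}(P_y)$.
\end{enumerate}
With $\tau=2(\sum_{j>J}a_j)^{1/2}$, the same holds for a problem supported on four points of the sphere in $\mathbb R^3$.
\end{theorem}
\begin{proof}[Proof sketch]
The classes lie on two parallel hyperplanes at distance of order $\sqrt\epsilon$, and two parabolas certify (i). Changing a small fraction of the mass makes the two hyperplanes indistinguishable to polynomials of degree $J$. A data-independent penalty must be valid for these altered distributions too, which gives (ii). For (iii) we add a weakly informative feature of small penalty.
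\end{proof}
Part (iii) separates sample complexities. With $n$ samples per class, each empirical measure has expected squared MMD at most $1/n$ from its population. Both are therefore within $10/\sqrt n$ with probability at least $0.98$. On this event, robust training at radius $10/\sqrt n$ has optimal value at most $\eta$ once $n\ge400/\epsilon^2$, and its objective bounds the population error. Regularized training at radius $20/\sqrt n$ has population error at least $\frac12-3\eta$ for every $n$ between $400/c^2$ and $25e^{J/8}$.

We now show that no example does substantially better. Let $\varphi_\kappa(\epsilon)$ be the supremum of the radii $\epsilon'$ such that $L(\epsilon')\le R(\epsilon)$ for all two-class problems, with any priors, on spheres of every dimension.
\begin{theorem}\label{thm:rate}
Suppose that $a_j\asymp j^{-q}$ for some $q>1$, or that $\log(1/a_j)\asymp j$, as $j\to\infty$. Then, as $\epsilon\to0$,
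\[
\log\frac1{\varphi_\kappa(\epsilon)}\asymp\frac1{\sqrt\epsilon}.
\]
For the Gaussian kernel,
\[
\log\frac1{\varphi_\kappa(\epsilon)}\asymp\frac{\log(1/\epsilon)}{\sqrt\epsilon}.
\]
The implied constants depend only on $\kappa$.
\end{theorem}
\begin{proof}[Proof sketch]
For admissible $u$, put $g_y=1-u_y$. Predicting the second class with probability $g_1/(g_1+g_2)$ has losses at most $g_1$ and $g_2$. We replace the division by a Chebyshev polynomial of degree $O(\epsilon^{-1/2})$. The resulting error is covered by the penalty term already present in $V_\epsilon(u)$.
\end{proof}
The comparison $L(\epsilon')\le R(\epsilon)$ involves no additive or multiplicative slack in the error. Note also that the Laplace kernel, which is not differentiable, has the same exponent as the analytic inverse multiquadric. In high dimension, choosing a rougher kernel does not help.

\section{Conclusion}
How far the gauge bound can be improved for classification is decided by how the gauge responds to a ReLU. When the ReLU does not increase the gauge, regularized training is already minimax for two classes, and for any number of classes in the Hilbertian case. For the standard MMDs, the dependence of the exact penalty on the data is worth an exponential factor in the radius, whose order we have determined. Our results concern the $0$--$1$ loss, unrestricted classifiers and one ball per class. They do not determine the rate for Mat\'ern kernels in a fixed dimension, or the analogue of Theorem \ref{thm:rate} for more than two classes.

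\appendix
\section{Proofs of Main Results}
We use the following form of the minimax theorem \citep{fan}. Suppose a real function on a product of convex sets is convex and lower semicontinuous in the first variable, which ranges over a compact Hausdorff set, and concave in the second. Then the minimum over the first variable commutes with the supremum over the second. We also use this statement with signs reversed. The set $\Prob(\Omega)$ and the balls $B_\epsilon(P)$ are convex and weakly compact.

\begin{lemma}\label{lem:gauge}
$\Theta$ is lower semicontinuous on $C(\Omega)$. If $\F$ is separating, then $\D$ is dense in $C(\Omega)$.
\end{lemma}
\begin{proof}
Let $h_n\to h$ with $h_n-b_n\in\lambda\mathcal G$. If $(b_n)$ has a finite limit point $b$, then $h-b\in\lambda\mathcal G$. Otherwise $|b_n|\to\infty$. For any $t\in\mathbb R$, the functions $t(b_n-h_n)/b_n$ then lie eventually in $\mathcal G$ and converge to $t$. So the closed convex set $\mathcal G$ contains all constants and is invariant under adding them, which gives $h\in\lambda\mathcal G$. In both cases $\Theta(h)\le\lambda$.

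A signed measure that annihilates $\D$ has mass zero, so it is a multiple of some $Q-P$ with $d_\F(Q,P)=0$. If $\F$ is separating, the measure is zero. Density follows from the Hahn--Banach theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dual}}
If $u$ is admissible, some classifier satisfies $f_y\ge(u_y)_+$ for all $y$. For $Q\in B_\epsilon(P_y)$ we have $Qf_y\ge Qu_y\ge P_yu_y-\epsilon\Theta(u_y)$. Hence $R(\epsilon)\le V_\epsilon(u)$.

Conversely, $R(\epsilon)\ge\sup_{(Q_y)}\inf_f\sum_yp_y(1-Q_yf_y)$, where $Q_y\in B_\epsilon(P_y)$. The inner infimum is unchanged if $f$ must be continuous: approximate $f$ in $L^1(\sum_yQ_y)$ and project onto the simplex. By the minimax theorem, $R(\epsilon)$ is therefore at least the infimum of the robust error over continuous classifiers. For such an $f$, a second application gives
\begin{align*}
\min_{Q\in B_\epsilon(P_y)}Qf_y&=\min_{Q\in\Prob(\Omega)}\sup_{v\in\D}\big[Q(f_y-v)+P_yv-\epsilon\Theta(v)\big]\\
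&=\sup_{v\in\D}\big[\min(f_y-v)+P_yv-\epsilon\Theta(v)\big].
\end{align*}
The last bracket equals $P_yu_y-\epsilon\Theta(u_y)$ for $u_y=v+\min(f_y-v)\le f_y$. Any $u\in\D^K$ with $u_y\le f_y$ for all $y$ is admissible, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:price}}
\begin{lemma}\label{lem:complete}
Let $v_1,\dots,v_K\in\D$ be nonnegative with $v:=\sum_yv_y\le1$. There is a classifier $f\in\D^K$ with $f_y\ge v_y$ and $\sum_yp_y\Theta(f_y)\le C_0\sum_yp_y\Theta(v_y)$. Here $C_0=1$ if $K=2$ or $\Theta$ is Hilbertian, and $C_0=2$ otherwise.
\end{lemma}
\begin{proof}
In general, add $1-v$ to $v_j$, where $j$ is a class of least prior. Then $p_j\Theta(f_j)\le p_j\sum_{y\ne j}\Theta(v_y)\le\sum_yp_y\Theta(v_y)$, and the other terms are unchanged. If $K=2$ and, say, $\Theta(v_1)\le\Theta(v_2)$, take $f=(v_1,1-v_1)$.

If $\Theta$ is Hilbertian, let $\langle\cdot,\cdot\rangle$ be its semi-inner product and put $f_y=v_y+w_y(1-v)$ for a probability vector $w$. If $\Theta(v)=0$, any $w$ works. Otherwise take $w_y$ proportional to $\langle v_y,v\rangle_+$. Since $\sum_y\langle v_y,v\rangle_+\ge\Theta(v)^2$, we have $w_y\Theta(v)^2\le\langle v_y,v\rangle$ whenever $w_y>0$. Therefore
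\[
\Theta(f_y)^2=\Theta(v_y)^2-2w_y\langle v_y,v\rangle+w_y^2\Theta(v)^2\le\Theta(v_y)^2.\qedhere
\]
\end{proof}

\paragraph{Upper bound.} Suppose $\rho=\rho(\F)<\infty$. For admissible $u$, apply Lemma \ref{lem:complete} to $v_y=(u_y)_+$. The resulting classifier satisfies $V_{\epsilon/(C_0\rho)}(f)\le V_\epsilon(u)$. By Lemma \ref{lem:dual}, $L(\epsilon/(C_0\rho))\le R(\epsilon)$.

\paragraph{Lower bound.} Suppose $C\ge1$ and $L(\epsilon/C)\le R(\epsilon)$ for all problems and radii. Fix $h\in\D$. We show that $\Theta(h_+)\le C\Theta(h)$. This is trivial if $h\le0$, so by homogeneity assume $\max h=1$. For $\xi>0$ define
\[
\mathcal A_\xi=\{g\in\D:\ \min(g-h_+)=0,\ \max(g-h_+)<\xi\},\qquad\theta_\xi=\inf_{g\in\mathcal A_\xi}\Theta(g).
\]
Since $\D$ is dense and contains the constants, $\mathcal A_\xi$ is nonempty and $\theta_\xi<\infty$.

Fix $g\in\mathcal A_\xi$ and $p\in[\frac12,1)$. Take the priors $(p,1-p,0,\dots,0)$ and put $M=p\Theta(h)+(1-p)\Theta(g)$. The vector $u=(h,1-g,0,\dots,0)$ is admissible because $h_+\le\min(g,1)$. So $L(\epsilon/C)\le V_\epsilon(u)$ for all $P_1,P_2$, that is,
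\[
\sup_{P_1,P_2}\ \inf_f\Big[pP_1(h-f_1)+(1-p)P_2(1-g-f_2)+\frac\epsilon C\sum_yp_y\Theta(f_y)\Big]\le\epsilon M .
\]
Exchange the supremum and the infimum, and use $f_1\le1-f_2$. We obtain a classifier $f\in\D^K$ such that, with $a=\max(h-f_1)$ and $b=\max(f_1-g)$,
\begin{align}\label{eq:insert}
pa+(1-p)b+\frac\epsilon C\,p'\,\Theta(f_1)\le\epsilon(M+\epsilon).
\end{align}
Here $p'=p$ in general. For $K=2$ we may take $p'=1$, since then $\Theta(f_1)=\Theta(f_2)$.

We have $a\ge0$ because $\max h=1$ and $f_1\le1$. Together with $f_1\ge0$ this gives
\begin{align}\label{eq:sandwich}
h_+\le f_1+a\le g+(a+b).
\end{align}
As $g=h_+$ at some point, $a+b\ge0$. Hence $pa+(1-p)b\ge(1-p)(a+b)\ge0$, and (\ref{eq:insert}) yields
\[
p'\,\Theta(f_1)\le C(M+\epsilon),\qquad a+b\le\frac{\epsilon(M+\epsilon)}{1-p}.
\]
For small $\epsilon$ we have $\max(g-h_+)+a+b<\xi$. By (\ref{eq:sandwich}), $f_1$ plus a suitable constant then belongs to $\mathcal A_\xi$, so $\Theta(f_1)\ge\theta_\xi$. Letting $\epsilon\to0$ and then taking the infimum over $g$ gives
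\begin{align}\label{eq:fixed}
p'\theta_\xi\le C\big(p\,\Theta(h)+(1-p)\theta_\xi\big).
\end{align}
Letting $p\to1$ gives $\theta_\xi\le C\Theta(h)$. Letting $\xi\to0$ and using lower semicontinuity gives $\Theta(h_+)\le C\Theta(h)$. Thus $\rho(\F)\le\Gamma_K(\F)$.

Finally, suppose only that $L=R$ for two classes with equal priors. Then (\ref{eq:fixed}) holds with $C=p'=1$ and $p=\frac12$. This gives $\theta_\xi\le\Theta(h)$, and so $\rho(\F)=1$. The converse is the upper bound. \qed

\subsection{Proof of Theorem \ref{thm:example}}
We identify a classifier with $f=f_1:\Omega\to[0,1]$. Let $U$ be uniform on the unit sphere of $\mathbb R^J$, and let $M_t$ be the law of $(\cos t,\sin t,U)/\sqrt2$. For the four-point version take $U=1\in\mathbb R$ instead. For $0<\gamma\le\pi/4$ put
\[
P_1=(\tfrac12+\eta)M_\gamma+(\tfrac12-\eta)M_{\pi-\gamma},\qquad P_2=(\tfrac12-\eta)M_{-\gamma}+(\tfrac12+\eta)M_{\pi+\gamma}.
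\]
Given $f$, write $\Phi(t)=M_tf$, $\Delta_t=\Phi(t+\gamma)-\Phi(t-\gamma)$ and
\[
e(f)=\tfrac14\big[(1-\Phi(\gamma))+(1-\Phi(-\gamma))+\Phi(\pi-\gamma)+\Phi(\pi+\gamma)\big]\ge0.
\]
Expanding $\err(f)=\frac12-\frac12(P_1f-P_2f)$, and using $0\le\Phi\le1$, gives
\begin{align}\label{eq:err}
\err(f)=\tfrac12-\eta+2\eta\,e(f)-\tfrac14(\Delta_0-\Delta_\pi),\qquad|\Delta_0|+|\Delta_\pi|\le4e(f).
\end{align}

\begin{lemma}\label{lem:twins}
For each $t$ there are $\alpha_t,\beta_t\in\Prob(\Omega)$ with $d_\F(\alpha_t,\beta_t)\le\tau$ such that every classifier satisfies $|\Delta_t|\le|\alpha_tf-\beta_tf|+12J\gamma$.
\end{lemma}
\begin{proof}
Let $\chi$ be the de la Vall\'ee Poussin kernel, that is, twice the Fej\'er kernel of degree $2J-1$ minus that of degree $J-1$. Its Fourier coefficients equal one at frequencies $|j|\le J$, and $\|\chi\|_1\le3$ for the measure $ds/2\pi$. Bernstein's inequality in $L^1$ gives $\|\chi'\|_1\le6J$. The signed measure
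\[
\omega=\big(\chi(s-t-\gamma)-\chi(s-t+\gamma)\big)\,ds/2\pi
\]
therefore has positive and negative parts $\omega^\pm$ of the same mass $m\le6J\gamma$. Define probability measures on the circle by
\[
\tilde\alpha=\frac{\delta_{t+\gamma}+\omega^-}{1+m},\qquad\tilde\beta=\frac{\delta_{t-\gamma}+\omega^+}{1+m},
\]
and let $\alpha_t=\int M_s\,d\tilde\alpha(s)$ and $\beta_t=\int M_s\,d\tilde\beta(s)$. Then $|\alpha_tf-\Phi(t+\gamma)|\le m$ and $|\beta_tf-\Phi(t-\gamma)|\le m$, which proves the bound on $\Delta_t$.

The measure $\zeta=\tilde\alpha-\tilde\beta=(\delta_{t+\gamma}-\delta_{t-\gamma}-\omega)/(1+m)$ has total variation at most $2$ and annihilates trigonometric polynomials of degree at most $J$. With $W=\langle U,U'\rangle$ for an independent copy $U'$ of $U$,
\[
d_\F(\alpha_t,\beta_t)^2=\sum_ja_j\iint\mathbb E\Big(\frac{\cos(s-s')+W}2\Big)^jd\zeta(s)\,d\zeta(s')\le4\,\mathbb E\Big(\frac{1+|W|}2\Big)^J\sum_{j>J}a_j ,
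\]
because the terms with $j\le J$ vanish. The last expectation is at most one, which settles the four-point version. For uniform $U$, the spherical cap bound $\Pr(|W|>\frac12)\le2e^{-J/8}$ \citep[Lemma 2.2]{ball} shows that it is at most $(3/4)^J+2e^{-J/8}\le3e^{-J/8}$.
\end{proof}

\paragraph{Parameters.} Put $z=\sqrt2x_2/\sin\gamma$ and $w=\sqrt2x_1/\cos\gamma$, and let
\[
u_1=1-(z-1)^2,\qquad u_2=1-(z+1)^2,\qquad f^\circ=\tfrac12+\tfrac14(3w-w^3).
\]
Since $|w|\le2$ on the sphere, $f^\circ$ takes values in $[0,1]$. The monomial $x_i^j$ has RKHS norm at most $a_j^{-1/2}$. So there is $A$, depending only on $\kappa$, with $\Theta(u_y)\le A/\gamma^2$ and $\Theta(f^\circ)\le A$. Choose $\gamma=\sqrt{A\epsilon/\eta}$, and choose $c$ so that $6c\sqrt{A/\eta}\le\eta^2$ and $\frac32cA\le\eta^2$. For small $\epsilon$ we have $\gamma\le\pi/4$, $J\ge2$ and $6J\gamma\le\eta^2$.

\paragraph{Part (i).} The functions $u_1,u_2$ are at most one and are never both positive, so $u$ is admissible. We have $z=1$ on the support of $P_1$ and $z=-1$ on that of $P_2$. Hence $P_yu_y=1$ and $R(\epsilon)\le V_\epsilon(u)\le A\epsilon/\gamma^2=\eta$.

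\paragraph{Part (ii).} Let $\Psi_0(f)=\frac12\max_{t\in\{0,\pi\}}|\alpha_tf-\beta_tf|$. By (\ref{eq:err}) and Lemma \ref{lem:twins},
\begin{align}\label{eq:key}
\err(f)+\Psi_0(f)\ge\tfrac12-\eta-\eta^2+2\eta\,e(f).
\end{align}
Consider the balanced problem with class distributions $\alpha_t$ and $\beta_t$. The error of $f$ there is $\frac12-\frac12(\alpha_tf-\beta_tf)$. At radius $\epsilon'\ge\tau$ the adversary can make the two classes equal, so the robust error is at least $\frac12$. Applying validity to this problem, and to the one with the classes swapped, gives $\Psi\ge\Psi_0$. Now (ii) follows from (\ref{eq:key}).

\paragraph{Part (iii).} Let $\hat V$ be $V_{\epsilon'}$ with $\hat P_y$ in place of $P_y$. It differs from $\err(f)+\epsilon'\Theta(f)$ by at most $\epsilon'\Theta(f)/2$. Also $\Psi_0(f)\le\epsilon'\Theta(f)/2$. Since $e(f^\circ)=0$, we have $\err(f^\circ)=\frac12-\eta$. A minimizer $f$ of $\hat V$ therefore satisfies
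\[
\err(f)+\Psi_0(f)\le\hat V(f)\le\hat V(f^\circ)\le\tfrac12-\eta+\tfrac32\epsilon'A\le\tfrac12-\eta+\eta^2 .
\]
By (\ref{eq:key}), $e(f)\le\eta$. Its rounding $\bar f$ satisfies $\bar f\le2f$ and $1-\bar f\le2(1-f)$, so $e(\bar f)\le2\eta$. By (\ref{eq:err}), any classifier $f'$ has $\err(f')\ge\frac12-\eta-e(f')$. Applying this to $f$ and $\bar f$ proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:rate}}
Take $\eta=\frac18$ in Theorem \ref{thm:example}. For $\epsilon'\ge\tau$ we get $L(\epsilon')\ge\frac14>R(\epsilon)$, so $\varphi_\kappa(\epsilon)\le\tau\le4e^{-J/16}$. For the Gaussian kernel we also have $\sum_{j>J}a_j\le b^{J+1}/(J+1)!$. Since $J\asymp\epsilon^{-1/2}$, this proves both lower bounds on $\log(1/\varphi_\kappa)$.

For the upper bounds we use three facts about reproducing kernels \citep{aron}.
\begin{itemize}
\item Products satisfy $\|gh\|_{kk'}\le\|g\|_k\|h\|_{k'}$.
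\item Every $h$ in the RKHS of $k+k'$ splits as $g+g'$ with $\|g\|_k^2+\|g'\|_{k'}^2=\|h\|_{k+k'}^2$.
\item If $Mk'-k$ is positive semidefinite, then $\|h\|_{k'}\le\sqrt M\|h\|_k$.
\end{itemize}
For our kernel, $\|h\|_\infty\le\|h\|_\kappa$, $\|1\|_\kappa\le a_0^{-1/2}$ and $\Theta(h)=\min_b\|h-b\|_\kappa$.

Fix $\epsilon\le1$, a problem with $p_1\ge p_2$, and an admissible $u$. Put $g_y=1-u_y$, $S=g_1+g_2$, $\theta_y=\Theta(g_y)$ and $\theta=\theta_1+\theta_2$. Admissibility gives $g_y\ge0$ and $S\ge1$, and
\[
V:=V_\epsilon(u)=\sum_yp_y(P_yg_y+\epsilon\theta_y).
\]
By Lemma \ref{lem:dual} it suffices to find $h:\Omega\to[0,1]$, the probability of predicting the second class, such that
\begin{align}\label{eq:goal}
p_1P_1h+p_2P_2(1-h)+\epsilon'\Theta(h)\le V,
\end{align}
where $\epsilon'$ depends only on $\kappa$ and $\epsilon$. If $V\ge p_2$, take $h=0$. So assume $V<p_2$, which implies $P_yg_y<1$ and $\epsilon\theta<1$.

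\paragraph{The case $\theta_1\le\frac12$.} Here $\operatorname{osc}(g_1)\le1$. Take $h=g_1-m$ with $m=\min g_1\ge0$. Then $1-h\le g_2+m$, so the left side of (\ref{eq:goal}) is at most $\sum_yp_yP_yg_y+(p_2-p_1)m+\epsilon'\theta_1$. This is at most $V$ whenever $\epsilon'\le\epsilon/2$.

\paragraph{The case $\theta_1>\frac12$.} Put $\delta=\epsilon\theta/2<\frac12$ and $N=8\theta/\sqrt{a_0}>4$. The penalty part of $V$ satisfies
\begin{align}\label{eq:slack}
\epsilon(p_1\theta_1+p_2\theta_2)\ge\max(\epsilon/4,\ p_2\epsilon\theta)\ge\epsilon/8+p_2\delta .
\end{align}
If $\|g_y-b\|_\kappa=\theta_y$, then $|b|\le P_yg_y+\theta_y\le3\theta$. Hence $\|g_y\|_\kappa\le N/2$ and $1\le S\le\|S\|_\kappa\le N$.

\emph{Step 1: removing the division.} Let $n=\lceil2a_0^{-1/4}\epsilon^{-1/2}\rceil$, let $T_n$ be the Chebyshev polynomial of degree $n$, and put
\[
\ell(s)=\frac{N+1-2s}{N-1},\qquad r(s)=\frac{T_n(\ell(s))^2}{T_n(\ell(0))^2}.
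\]
We have $T_n(\ell(0))\ge\frac12\big(\frac{\sqrt N+1}{\sqrt N-1}\big)^n\ge\frac12e^{2n/\sqrt N}$ and $\sqrt N=4\sqrt\delta\,a_0^{-1/4}\epsilon^{-1/2}$. So on $[1,N]$,
\[
0\le r\le4e^{-4n/\sqrt N}\le4e^{-2/\sqrt\delta}\le\delta,
\]
where the last step uses $e^x\ge x^2$ for $x\ge0$. Define $h^*=g_1(1-r(S))/S$. Then
\begin{align}\label{eq:losses}
0\le h^*\le\min(1,g_1),\qquad1-h^*=r(S)+g_2\,\frac{1-r(S)}S\le\delta+g_2 .
\end{align}

\emph{Step 2: a norm bound for the kernel $\kappa^{2n}$.} As a polynomial in $s/N$, the function $\ell$ has absolute coefficient sum $(3N+1)/(N-1)\le5$. By the recurrence $T_{i+1}(x)=2xT_i(x)-T_{i-1}(x)$, that of $T_n\circ\ell$ is at most $11^n$. Since $T_n(\ell(0))\ge1$, we can write $r(s)=1+\sum_{i=1}^{2n}c_i(s/N)^i$ with $\sum_i|c_i|\le121^n$. Thus
\[
h^*=-\sum_{i=1}^{2n}c_i\,\frac{g_1}N\Big(\frac SN\Big)^{i-1}.
\]
Pad each product with the constant $1$ until it has $2n$ factors. The product rule gives $\|h^*\|_{\kappa^{2n}}\le A_0^n$, where $A_0=121/a_0$.

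\emph{Step 3: returning to the kernel $\kappa$.} Write $\kappa(t)^{2n}=\sum_jb_jt^j$. Put $\xi=\epsilon/32$, and choose an integer $D$ with
\begin{align}\label{eq:tail}
A_0^{2n}\sum_{j>D}b_j\le\xi^2 .
\end{align}
Splitting the kernel into the degrees $j\le D$ and $j>D$ gives $h^*=h_{\rm lo}+h_{\rm hi}$, where each part has norm at most $A_0^n$ for its own kernel. By (\ref{eq:tail}), $\|h_{\rm hi}\|_\infty\le\xi$. Let $m_D=\min_{j\le D}a_j$. Since $b_j\le1\le a_j/m_D$ for $j\le D$, we have $\|h_{\rm lo}\|_\kappa\le A_0^n/\sqrt{m_D}$.

The function $h=(h_{\rm lo}+\xi)/(1+2\xi)$ takes values in $[0,1]$, is within $2\xi=\epsilon/16$ of $h^*$, and has $\Theta(h)\le A_0^n/\sqrt{m_D}$. By (\ref{eq:losses}), the left side of (\ref{eq:goal}) is at most
\[
\sum_yp_yP_yg_y+p_2\delta+\epsilon/16+\epsilon'A_0^n/\sqrt{m_D}.
\]
By (\ref{eq:slack}), this is at most $V$ for $\epsilon'=\frac\epsilon{16}A_0^{-n}\sqrt{m_D}$. This radius is below $\epsilon/2$, so it serves in both cases, and
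\begin{align}\label{eq:final}
\varphi_\kappa(\epsilon)\ge\frac\epsilon{16}\,A_0^{-n}\sqrt{m_D}.
\end{align}

\paragraph{The choice of $D$.} The sum in (\ref{eq:tail}) equals $\Pr(Z_1+\dots+Z_{2n}>D)$, where the $Z_i$ are independent with law $(a_j)$. Since $n\asymp\epsilon^{-1/2}$, it suffices to make this probability at most $e^{-Cn}$ for a constant $C$ depending on $\kappa$.

If $a_j\asymp j^{-q}$, the probability is at most $2n\Pr(Z_1>D/2n)=O(n^qD^{1-q})$. So $D=e^{O(n)}$ suffices, and $m_D\ge e^{-O(n)}$.

In the other two cases $Z_1$ has a finite exponential moment, and Chernoff's bound allows $D=O(n)$. Then $m_D\ge e^{-O(n)}$ if $\log(1/a_j)\asymp j$, and $m_D\ge e^{-O(n\log n)}$ for the Gaussian kernel. Substituting in (\ref{eq:final}) proves the upper bounds on $\log(1/\varphi_\kappa)$. \qed

\end{document}
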